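\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title[When social reinforcement learning reaches consensus]{When social reinforcement learning reaches consensus: two time scales for slow learners and the role of exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Meylahn and Meylahn proved that the social reinforcement learning model of Banisch and Olbrich reaches consensus almost surely on every finite connected network, when the learning rate $\alpha$ and the exploration rate $\epsilon$ are constants in $(0,1)$. We strengthen this theorem in two ways. First, we fix the network and $\epsilon$, and let $\alpha\to0$. The worst-case expected time to consensus is $e^{\Theta(1/\alpha)}$ if the network contains two disjoint strictly cohesive sets, and is at most polynomial in $1/\alpha$ otherwise. On every such network and from every initial state, consensus times between these two scales are exponentially unlikely. Second, we fix $\alpha$ and let the exploration rate be any non-increasing sequence $\epsilon_t$ in $[0,1)$. Consensus is then guaranteed on all finite connected networks if and only if $\sum_t\epsilon_t^k=\infty$ for every positive integer $k$. In particular, any power-law decay of exploration allows polarisation to last forever, with positive probability, on some connected network.

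\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91D15, 60J20; Secondary: 91A26, 91D30.
\end{abstract}

\maketitle

\section{Introduction}

Can a connected population stay divided when all its members seek agreement? Banisch and Olbrich~\cite{BO} proposed a model in which it appears to. Agents voice one of two opinions to their neighbours, are rewarded for agreement and punished for disagreement, and learn the value of each opinion by Q-learning. Simulations show long-lasting polarisation. Banisch and Olbrich explain this through the equilibria of the underlying coordination game, using the cohesive sets of Morris~\cite{Morris}.

Meylahn and Meylahn~\cite{MM}, henceforth MM, call this the asymmetric reinforcement learning for opinion dynamics (ARLOD) model. Their main theorem states that polarisation ends. For a constant learning rate $\alpha\in(0,1)$ and a constant exploration rate $\epsilon\in(0,1)$, consensus is reached with probability one on every finite connected network. From simulations and a link to the voter model, they argue that polarisation is metastable, and they suggest community structure as the cause. For a fixed network and fixed $\epsilon$, their proof bounds the expected time to consensus by $\exp(O(\alpha^{-1}\log\alpha^{-1}))$. It gives no lower bound and does not tell fast networks from slow ones. We are not aware of a sharper result for this model.

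Our first result identifies the networks on which polarisation is metastable as $\alpha\to0$. Call a network \emph{split} if it contains two disjoint groups in which every member has a strict majority of their neighbours inside their own group. For a fixed network and fixed $\epsilon$, the worst-case expected time to consensus is $e^{\Theta(1/\alpha)}$ if the network is split, and at most polynomial in $1/\alpha$ if it is not. From any initial state, the consensus time falls on one of these two scales with overwhelming probability (Theorem~\ref{thm:time}).

That cohesive groups delay consensus is a quantitative form of the argument in~\cite{BO}. The main work is to show that nothing else causes an exponential delay. This is not automatic. The mean dynamics of $\epsilon$-greedy learners are discontinuous, and in other games they sustain play that is not an equilibrium~\cite{BM}. We use a change of measure under which the learners follow majority dynamics, and then the familiar fact that such dynamics do not increase the number of disagreeing edges (see~\cite{Hopfield,AFG}). A related device, forcing a learner through improving transitions with positive probability, is used for a single-agent algorithm in~\cite{OV}.

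Our second result concerns the assumption of constant exploration. In reinforcement learning it is common to let exploration vanish, while still trying every action infinitely often~\cite{Singh}. For fixed $\alpha$ and non-increasing rates $\epsilon_t<1$, we show that MM's conclusion holds on all finite connected networks exactly when $\sum_t\epsilon_t^k=\infty$ for every $k$ (Theorem~\ref{thm:explore} and Corollary~\ref{cor:exact}). Infinite exploration is therefore not enough. The condition resembles Hajek's condition for simulated annealing~\cite{Hajek}. Sufficiency is a refinement of MM's argument. Necessity rests on a network version of the hot stove effect of Denrell and March~\cite{DM}: an opinion that has been heavily punished is rarely tried again.

\section{Results}

We first recall the model. We then study the time to consensus under constant exploration, and finally turn to vanishing exploration. The lemmas of this section are proved in the appendices.

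\subsection{The ARLOD model}

Throughout, $G=(V,E)$ is a finite connected simple graph on $N\ge2$ agents. At time $t$, agent $i$ assigns a value $Q^i_o(t)\in[-1,1]$ to each opinion $o\in\{-1,1\}$. Their \emph{preference} is $Y_t(i)=1$ if $Q^i_1(t)\ge Q^i_{-1}(t)$, and $Y_t(i)=-1$ otherwise. A change of preference is called a \emph{switch}.

In round $t=0,1,\dots$, a uniformly selected agent $i$ meets a uniformly selected neighbour $j$. Independently, with probability $\epsilon_t$, agent $i$ \emph{explores} and expresses $o=-Y_t(i)$. Otherwise they \emph{exploit} and express $o=Y_t(i)$. Then
\[
Q^i_o(t+1)=\rho\,Q^i_o(t)+\alpha\,o\,Y_t(j),\qquad \rho:=1-\alpha,
\]
and all other values are unchanged. The agent is \emph{rewarded} if $o=Y_t(j)$ and \emph{punished} otherwise. We always assume that $\alpha\in(0,1)$ and $1>\epsilon_0\ge\epsilon_1\ge\dots\ge0$. The \emph{uniform initialisation}, used in the simulations of~\cite{BO,MM}, draws all values independently and uniformly from $[-\frac12,\frac12]$.

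The time to consensus $\tau$ is the first time at which all preferences agree. Meeting a neighbour of the same preference cannot decrease the gap between an agent's two values, and causes no switch. So consensus is permanent, as in~\cite[Lemma~1]{MM}. MM also require each agent's two values to be strictly ordered. After time $\tau$, a tie disappears for good once the agent has expressed both opinions. Hence, if $\sum_t\epsilon_t=\infty$, consensus in our sense is almost surely followed by consensus in theirs.

For a constant exploration rate $\epsilon\in(0,1)$ we write
\[
T:=\sup_{Q(0)}\EE[\tau],\qquad \kappa:=\epsilon(1-\epsilon).
\]
Let $r$ be the least positive integer with $\rho^r<\alpha$. Our first lemma refines~\cite[Lemma~2]{MM}.

\begin{lemma}[Consensus is reachable]\label{lem:reach}
The following hold whatever the state at time $t$.
\begin{enumerate}
\item[(a)] If $\epsilon_t\equiv\epsilon\in(0,1)$ and $R=N\lceil1/\alpha\rceil$, then $\tau\le t+R$ with probability at least $(\kappa/N^2)^R$.
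\item[(b)] If $R=Nr$, then $\tau\le t+R$ with probability at least $((1-\epsilon_0)/N^2)^R\,\epsilon_{t+R}^{\lfloor N/2\rfloor}$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:reach}, converts the agents of the minority one at a time.

\subsection{The time to consensus}

In this subsection the exploration rate is a constant $\epsilon\in(0,1)$, and $\eta:=1/(2N)$.

\begin{definition}[Cohesion]
A non-empty set $S\subseteq V$ is \emph{(strictly) cohesive} if each of its members has more than half of their neighbours in $S$. The network is \emph{split} if it has two disjoint cohesive sets. These need not cover $V$. A state is \emph{locked} if there are disjoint cohesive sets $S_1,S_{-1}$ such that
\[
Q^i_o\ge\eta\quad\text{and}\quad Q^i_{-o}\le-\eta\qquad\text{for all }o\in\{-1,1\}\text{ and }i\in S_o.
\]
\end{definition}

\begin{lemma}[Locked states are long-lived]\label{lem:locked}
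From a locked state, $\PP(\tau\le t)\le(2N+t)\,e^{-\eta^2/(2\alpha)}$ for all $t\ge0$.
\end{lemma}

This is an exponential moment estimate, given in Appendix~\ref{app:locked}. The next lemma shows that there are no other long-lived traps.

\begin{lemma}[Consensus or a locked state is reached quickly]\label{lem:settle}
There are $C_1,\alpha_1>0$, depending only on $G$ and $\epsilon$, with the following property. For $\alpha\le\alpha_1$ and every initial state, with probability at least $\alpha^{C_1}$ the process visits consensus or a locked state within $C_1\alpha^{-1}\log(1/\alpha)$ rounds.
\end{lemma}

We prove Lemma~\ref{lem:settle} in Appendix~\ref{app:settle}. Prescribing every interaction, as in Lemma~\ref{lem:reach}, has exponentially small probability. Instead we bias the choice of neighbours just enough to prevent unwanted switches. The key observation is that one linear combination of an agent's larger and smaller value has a restoring drift that does not depend on the neighbours. This keeps the relative entropy of the bias of order $\log(1/\alpha)$.

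\begin{theorem}[Two time scales]\label{thm:time}
Let $G$ be finite and connected, and let $\epsilon\in(0,1)$. There are $c,C,\alpha_0>0$, depending only on $G$ and $\epsilon$, such that the following hold for all $\alpha\le\alpha_0$.
\begin{enumerate}
\item[(a)] From every initial state,
\[
\PP\bigl(\tau\le\alpha^{-C}\ \text{ or }\ e^{c/\alpha}\le\tau\le e^{C/\alpha}\bigr)\ge1-e^{-c/\alpha}.
\]
\item[(b)] If $G$ is not split, then $\alpha^{-1}\le T\le\alpha^{-C}$, and $\PP(\tau>\alpha^{-C})\le e^{-c/\alpha}$ from every initial state.
\item[(c)] If $G$ is split, then $e^{c/\alpha}\le T\le e^{C/\alpha}$, and $\PP(\tau\ge e^{c/\alpha})\ge c$ under the uniform initialisation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta$ be the first time at which the process is in consensus or locked. Apply Lemma~\ref{lem:settle} to successive blocks of rounds, and do the same with Lemma~\ref{lem:reach}(a). For large $C$, small $\alpha$ and every initial state, this gives
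\begin{align}
\EE[\zeta]&\le\alpha^{-C}, & \PP(\zeta>\alpha^{-C})&\le e^{-1/\alpha},\label{eq:zeta}\\
\EE[\tau]&\le e^{C/\alpha}, & \PP(\tau>e^{C/\alpha})&\le e^{-1/\alpha}.\label{eq:tau}
\end{align}
From a locked state, Lemma~\ref{lem:locked} gives
\begin{equation}\label{eq:long}
\PP\bigl(\tau\le e^{\eta^2/(4\alpha)}\bigr)\le(2N+1)\,e^{-\eta^2/(4\alpha)}.
\end{equation}
Part (a) follows from \eqref{eq:zeta}--\eqref{eq:long} and the strong Markov property at $\zeta$.

If $G$ is not split, there are no locked states. Then $\tau=\zeta$, and \eqref{eq:zeta} gives the upper bounds in (b). For the lower bound, start outside consensus with $|Q^i_1-Q^i_{-1}|=2$ for all $i$. A gap changes by at most $2\alpha$ per round, so $\tau\ge1/\alpha$.

If $G$ is split, then locked states exist. Since $\eta\le\frac14$, the uniform initialisation is locked with probability at least $4^{-2N}$. Part (c) now follows from \eqref{eq:tau} and \eqref{eq:long}.
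\end{proof}

The criterion is often easy to check. Complete graphs are not split, because a cohesive set must contain more than half of the agents. Paths and cycles are not split, because a member of degree at most two brings all their neighbours into a cohesive set. Square tori of side at least four are split, by two strips of width two.

Being split is different from having a polarised equilibrium of the coordination game. A cycle with $N\ge4$ has polarised Nash equilibria, but its consensus time is polynomial. Two triangles joined by a path of length two have no polarised strict equilibrium, since every edge has an endpoint of degree two. Yet the triangles are cohesive, so $T$ is exponential.

\subsection{Vanishing exploration}

We now fix $\alpha\in(0,1)$ and allow $\epsilon_t$ to decrease. Consensus will fail on networks of the following kind.

\begin{definition}[Two communities]
Let $0<a\le b<\frac12$. An \emph{$(a,b)$-network} is a connected network whose agents carry labels in $\{-1,1\}$, such that for each agent the fraction of neighbours with the other label lies in $[a,b]$. An agent is \emph{wrong} when their preference differs from their label.
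\end{definition}

Set $\xi:=\frac12\min\{a,\frac12-b\}$, $a':=a-\xi$ and $b':=b+\xi$, so that $0<a'<b'<\frac12$.

\subsubsection{A lone agent}
Consider a single agent with label $o$, who makes updates in steps $1,\dots,n$. In step $j$ they explore with a deterministic probability $e_j$. They meet opinion $-o$ with a probability $q_j\in[a',b']$, which may depend on the past, and otherwise meet opinion $o$. Given the past, these two choices are independent. Write
\[
u=\tfrac12(1+Q_o),\qquad v=\tfrac12(1+Q_{-o}),
\]
and let $u_j,v_j$ be the values after step $j$. For $z\in(0,1]$ define
\[
M(z):=\lceil z^{-1/2}\rceil,\qquad k(z):=\Bigl\lfloor\frac{\log(1/z)}{6\log(1/a')}\Bigr\rfloor,\qquad e_*:=1-\frac1{2(1-b')}>0 .
\]

\begin{lemma}[An agent who rarely explores is rarely wrong]\label{lem:lone}
There are $\beta=\beta(a,b)>0$ and $C_2=C_2(a,b,\alpha)$ such that $\PP(u_n\le v_n)\le C_2z^\beta$ whenever
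\begin{enumerate}
\item[(i)] $u_0\ge\alpha$, and $e_j\le e_*$ for all $j$;
\item[(ii)] $e_j\le z$ for all $j>n-2M(z)$;
\item[(iii)] $n\ge2M(z)$ or $v_0\le\rho^{k(z)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lone}. Contact with both opinions occasionally produces a long run of punishments, which drives $\min(u,v)$ close to zero. Only exploration can raise it again. Until then, leaving the label requires another long run of punishments.

\subsubsection{The whole population}
Let $G$ be an $(a,b)$-network with minimum degree $d$. Call a time \emph{bad} if at least $\xi d$ agents are wrong. Each label is carried by at least $ad$ agents, so every time of consensus is bad.

At a time that is not bad, an agent with label $o$ has a fraction between $a'$ and $b'$ of neighbours who prefer $-o$. In the \emph{clamped process}, the selected agent meets $-o$ with probability equal to the point of $[a',b']$ nearest to this fraction. The clamped process and the ARLOD model can be coupled to agree up to and including the first bad time.

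\begin{lemma}[The error bounds multiply]\label{lem:product}
Start the clamped process from a fixed state at time $t_0$, and condition on the sequence of selected agents. Let $t\ge t_0$ and $z\in(0,1]$. Suppose that (i)--(iii) hold for every agent, the steps being the rounds in $[t_0,t)$ in which that agent is selected. Then, for every $S\subseteq V$, the conditional probability that all agents of $S$ are wrong at time $t$ is at most $(C_2z^\beta)^{|S|}$.
\end{lemma}

The agents are not independent. The proof, in Appendix~\ref{app:product}, uses instead that only one of them moves in each round.

\begin{theorem}[How much exploration is needed]\label{thm:explore}
Let $\alpha\in(0,1)$, and let $(\epsilon_t)$ be a non-increasing sequence in $[0,1)$.
\begin{enumerate}
\item[(a)] If $\sum_t\epsilon_t^{\lfloor N/2\rfloor}=\infty$, then $\tau<\infty$ almost surely, on every connected network of $N$ agents and from every initial state.
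\end{enumerate}
Moreover, for $0<a\le b<\frac12$ there is $\gamma=\gamma(a,b)>0$ such that the following hold on every $(a,b)$-network $G$ with minimum degree $d\ge1/\gamma$.
\begin{enumerate}
\item[(b)] Suppose that $\sum_t\epsilon_t^{\gamma d}<\infty$ and that no agent is wrong initially. Then, with positive probability, $\tau=\infty$ and the fraction of times at which no agent is wrong tends to one.
\item[(c)] There are $c,C>0$, depending only on $G$, $a$, $b$ and $\alpha$, such that for every constant exploration rate $\epsilon\in(0,\frac12]$,
\[
c\,\epsilon^{-\gamma d}\le T\le C\,\epsilon^{-\lfloor N/2\rfloor}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:reach}(b) there is $c'>0$ with
\[
\PP(\tau>jR)\le\prod_{l=1}^j\bigl(1-c'\epsilon_{lR}^{\lfloor N/2\rfloor}\bigr).
\]
By monotonicity, $\sum_l\epsilon_{lR}^{\lfloor N/2\rfloor}=\infty$, so the product tends to zero.

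(b) Put $\gamma:=\beta\xi/2$ and $z_t:=t^{-1/(\gamma d)}$. A summable non-increasing sequence is $o(1/t)$. So for all large $t_0$ we have $\epsilon_{t_0}\le e_*$, and $\epsilon_s\le z_t$ whenever $t\ge t_0$ and $s\ge t/2$. Let $k_0:=k(z_{2t_0})$. This is of order $\log t_0$, so we may also assume that $k_0\ge r$ and $N(4k_0+r+2)\le t_0$.

We first show that, with positive probability, every agent satisfies
\begin{equation}\label{eq:prepared}
u\ge\alpha>\rho^{k_0}\ge v\qquad\text{at time }t_0 .
\end{equation}
Treat the agents one after another, with no exploration. Then only the larger of $u$ and $v$ is updated, so $\min(u,v)$ never increases. While an agent is treated, all others prefer their labels, so this agent has neighbours of both preferences. Prescribe the following meetings.
\begin{enumerate}
\item[1.] One meeting with a neighbour of the same label. Now $u\ge\alpha$.
\item[2.] Then $2k_0$ punishments, each of which multiplies $uv$ by $\rho$. Now $\min(u,v)\le\rho^{k_0}$ and $u\ge\alpha\rho^{2k_0}$.
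\item[3.] Then meetings with a neighbour of the same label, until the first reward. Each earlier meeting multiplies $v$ by $\rho$, so this takes at most $2k_0+r+1$ rounds.
\end{enumerate}
The agent now satisfies the inequalities in \eqref{eq:prepared}. Fill the remaining rounds before $t_0$ with exploiting meetings between equal labels, which preserve them. This finite sequence has positive probability because $\epsilon_0<1$.

Run the clamped process from the resulting state, and apply Lemma~\ref{lem:product} with $z=z_t$. For $t_0\le t\le2t_0$ its hypotheses always hold, because $k(z_t)\le k_0$. For $t>2t_0$ they hold if every agent is selected at least $2M(z_t)$ times in the rounds of $[t/2,t)$. Since $M(z_t)\le\lceil\sqrt t\,\rceil$, Hoeffding's inequality shows that this fails with probability at most $t^{-2}$ when $t_0$ is large. A union bound over the sets of $\lceil\xi d\rceil$ agents gives
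\[
\PP(t\text{ is bad})\le2^N(C_2z_t^\beta)^{\lceil\xi d\rceil}+t^{-2}\le C't^{-2}\qquad(t\ge t_0),
\]
where $C'$ does not depend on $t_0$. For large $t_0$ these bounds sum to less than $\frac12$. So with probability at least $\frac12$ no time $t\ge t_0$ is bad. On this event the ARLOD model agrees with the clamped process forever, and $\tau=\infty$.

In the clamped process, let $W_t$ be the indicator that some agent is wrong at time $t$. The same argument gives $\EE[W_t]\le NC_2z_t^\beta+t^{-2}$. Hence $\sum_tW_t/t<\infty$ almost surely, and the averages of $W_t$ tend to zero by Kronecker's lemma.

(c) The upper bound follows from Lemma~\ref{lem:reach}(b). For the lower bound we may take $\epsilon$ small, since $T\ge1$. Start every agent at $u=1$, $v=0$, and apply Lemma~\ref{lem:product} with $t_0=0$ and $z=\epsilon$. In the clamped process each time is bad with probability at most $C'\epsilon^{2\gamma d}$. Therefore $\PP(\tau\le\epsilon^{-\gamma d})\le\frac12$ for small $\epsilon$.
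\end{proof}

\begin{corollary}[The exact condition for guaranteed consensus]\label{cor:exact}
Let $\alpha\in(0,1)$, and let $(\epsilon_t)$ be a non-increasing sequence in $[0,1)$. The following are equivalent.
\begin{enumerate}
\item[(1)] Consensus is almost sure on every finite connected network, from every initial state.
\item[(2)] Consensus is almost sure on every finite connected network, under the uniform initialisation.
\item[(3)] $\sum_t\epsilon_t^k=\infty$ for every positive integer $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:explore}(a) shows that (3) implies (1), and (1) implies (2). Suppose that (3) fails for some $k$. Take two cliques of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, one for each label. Number the agents within each clique, and join agents of different cliques when their numbers have the same parity. As $N\to\infty$, every agent's fraction of neighbours with the other label tends to $\frac13$. For large $N$ this is a $(\frac14,\frac25)$-network with $d\ge N/2\ge k/\gamma$. Under the uniform initialisation, no agent is wrong with probability $2^{-N}$. By Theorem~\ref{thm:explore}(b), statement (2) fails.
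\end{proof}

These networks also show that the exponent $\lfloor N/2\rfloor$ is optimal up to an absolute constant factor. For example, take $\epsilon_t=(t+2)^{-p}$ with $p>0$, and let $N$ be large. Consensus is guaranteed on all connected networks of $N$ agents if $p\le2/N$. It is not guaranteed if $p>2/(\gamma N)$, where $\gamma=\gamma(\frac14,\frac25)$ does not depend on $\alpha$.

\section{Discussion}

MM showed that eventual consensus requires nothing of a finite network beyond connectedness. Theorem~\ref{thm:time} shows that, for slow learners, one further property decides whether the worst-case wait is polynomial or exponential. This confirms, in the limit $\alpha\to0$, their suggestion that metastability comes from community structure, and it says which structure is needed. The gap between the two time scales is consistent with the heavy tails in their simulations. Our theorem is asymptotic, however, and makes no numerical prediction at their value $\alpha=0.25$.

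MM also ask whether a model without repulsive forces can have stable polarisation. Theorem~\ref{thm:explore} shows that the ARLOD model itself can stay polarised forever once exploration decays like a power of time. This happens even if every agent explores infinitely often and has a fixed share of their contacts on the other side. The conclusion is weaker than stability in MM's sense, which asks for an absorbing class of states. We obtain permanence with positive probability, and our lower bound on that probability is very small.

Several questions remain. We have not determined the best exponents in Theorem~\ref{thm:time}, or whether $\alpha\log T$ converges on split networks. Corollary~\ref{cor:exact} is exact for the class of all networks, and the condition on $(\epsilon_t)$ for one given network is open. It would also be useful to know when a random geometric graph is split.

\section{Methods}

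We collect the two tools used in the proof of Lemma~\ref{lem:settle}.

\subsection{Change of measure}
Let $\PP'\ll\PP$ be laws of a finite sequence of finitely valued random variables, and let $K=\EE'[\log(d\PP'/d\PP)]$ be their relative entropy. By the chain rule, $K$ is the $\PP'$-expectation of the sum of the relative entropies of the successive conditional laws. By the data processing inequality, every event $\mathcal S$ satisfies
\begin{equation}\label{eq:entropy}
\PP'(\mathcal S)\log\frac1{\PP(\mathcal S)}\le K+\log2 .
\end{equation}
See~\cite[Chapter~2]{CT}. Finally, consider the laws on $\{-1,1\}$ with means $m'$ and $m$, where $|m|<1$. The inequality $\log x\le x-1$ bounds the relative entropy of the first with respect to the second by
\begin{equation}\label{eq:chi}
(m'-m)^2/(1-m^2).
\end{equation}

\subsection{A relaxation estimate}
Write $x^+=\max(x,0)$, and set
\[
n_0:=\Bigl\lceil\frac N{\kappa\alpha}\log\frac1\alpha\Bigr\rceil,\qquad\Lambda:=\frac{3N}\kappa .
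\]

\begin{lemma}[Relaxation]\label{lem:relax}
Let $(h_t)$ be adapted to a filtration $(\mathcal F_t)$, with $h_0\le2$ and $h_{t+1}\le h_t+\delta_t$. Suppose that $|\delta_t|\le2\alpha$, and that $\EE[\delta_t\mid\mathcal F_t]\le-\kappa\alpha h_t/N$ whenever $h_t>0$. Then $\EE[(h_t^+)^2]\le\Lambda\alpha$ for all $t\ge n_0$.
\end{lemma}

\begin{proof}
Since $(h_{t+1}^+)^2\le(h_t^++\delta_t)^2$, we have
\[
\EE[(h_{t+1}^+)^2]\le(1-2\kappa\alpha/N)\,\EE[(h_t^+)^2]+4\alpha^2 .
\]
For $t\ge n_0$, iteration gives
\[
\EE[(h_t^+)^2]\le4e^{-2\kappa\alpha t/N}+2N\alpha/\kappa\le4\alpha^2+2N\alpha/\kappa\le\Lambda\alpha.\qedhere
\]
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

\begin{proof}
Let $o$ be an opinion preferred by at least half of the agents. Until consensus is reached, connectedness provides an agent $i$ who prefers $-o$ and has a neighbour $j$ who prefers $o$. Let $i$ meet $j$ repeatedly, following one of the two plans below, and stop as soon as $i$ switches. At most $\lfloor N/2\rfloor$ agents have to be converted. Each prescribed meeting has probability at least $N^{-2}$.

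(a) Let $i$ explore $\lceil1/\alpha\rceil$ times and then exploit $\lceil1/\alpha\rceil$ times. Since $\rho^{\lceil1/\alpha\rceil}<\frac12$, completing the plan gives $Q^i_o>0>Q^i_{-o}$, so $i$ switches. In total we use at most $N\lceil1/\alpha\rceil$ rounds. Each prescribed choice to explore or exploit has probability at least $\kappa$.

(b) Let $i$ explore once and then exploit $r$ times. Completing the plan gives
\[
Q^i_o\ge-1+2\alpha>-1+2\rho^r\ge Q^i_{-o},
\]
so $i$ switches. In total we use at most $Nr$ rounds. At most $\lfloor N/2\rfloor$ of them are explorations, each of probability at least $\epsilon_{t+R}$. Each exploitation has probability at least $1-\epsilon_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:locked}}\label{app:locked}

\begin{proof}
Consider the quantities $X=Q^i_o$ and $X=-Q^i_{-o}$, for $o\in\{-1,1\}$ and $i\in S_o$. There are at most $2N$ of them, and each is initially at least $\eta$. Let $\sigma$ be the first time at which one of them is at most zero. Before $\sigma$ every member of $S_o$ prefers $o$, so $\sigma\le\tau$.

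At most one $X$ is updated per round. Its new value is $X'=\rho X+\alpha Z$, where $Z=oY_t(j)$. Before $\sigma$, cohesion implies that $Z$ has conditional mean at least $1/N\ge\eta$. Put $g(x):=\exp(-\eta(x-\eta)/\alpha)$. Hoeffding's lemma gives $\EE[e^{-\eta(Z-\EE Z)}]\le e^{\eta^2/2}$. Conditionally on the past and on $X$ being updated, we thus have
\[
\EE[g(X')]\le g(X)^\rho\bigl(e^{\eta^2/(2\alpha)}\bigr)^\alpha\le\rho\,g(X)+\alpha\,e^{\eta^2/(2\alpha)},
\]
by the inequality of weighted arithmetic and geometric means.

It follows that the sum of all the $g(X)$ at time $t\wedge\sigma$ has expectation at most $2N+te^{\eta^2/(2\alpha)}$. On $\{\sigma\le t\}$ this sum is at least $e^{\eta^2/\alpha}$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:settle}}\label{app:settle}

\begin{proof}
For a given agent at a given time, let $A$ be the value of their preferred opinion, $B$ the other value, and $D=A-B\in[0,2]$. When the agent is selected, put $Z=1$ if the neighbour they meet shares their preference, and $Z=-1$ otherwise. Let $m$ be the mean of $Z$, which is determined by $Y_t$. Independently of $Z$, the update is
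\begin{equation}\label{eq:AB}
(\tilde A,\tilde B)=
\begin{cases}
(A+\alpha(Z-A),\ B)&\text{with probability }1-\epsilon,\\
(A,\ B-\alpha(Z+B))&\text{with probability }\epsilon.
\end{cases}
\end{equation}
The two coordinates are then exchanged if the agent switches.

A \emph{steered law} $\PP'$ is obtained by giving $Z$ a mean $m'$ that depends on the past and on the selected agent. Everything else is unchanged. We construct a steered law under which the required event has probability at least $\frac14$, and whose relative entropy is $O(\log(1/\alpha))$. Throughout, $\alpha$ is small enough in terms of $G$ and $\epsilon$.

\medskip\noindent\textbf{Step 1. A drift that does not depend on the neighbours.}
Put $\theta:=1-2\epsilon$ and
\[
H:=\theta\bigl(\epsilon A+(1-\epsilon)B\bigr).
\]
Expanding both sides verifies the identities
\begin{equation}\label{eq:identities}
\theta(A+B)=2H+\theta^2D,\qquad(1-\epsilon)A-\epsilon B=H+(1-2\kappa)D.
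\end{equation}
Define $\tilde H$ from $(\tilde A,\tilde B)$ in the same way. Under any steered law, given the past and that the agent is selected,
\[
\EE'[\tilde H-H]=\alpha\kappa\theta\bigl((m'-A)-(m'+B)\bigr)=-\alpha\kappa(2H+\theta^2D)\le-2\alpha\kappa H .
\]
If $\tilde A<\tilde B$, exchanging the coordinates turns $\tilde H$ into $\tilde H-\theta^2(\tilde B-\tilde A)$. So the new value of $H$ is always at most $\tilde H$. Also $|\tilde H-H|\le2\alpha$, and the agent is selected with probability $1/N$. By Lemma~\ref{lem:relax}, for every agent and every steered law,
\begin{equation}\label{eq:H}
\EE'[(H_t^+)^2]\le\Lambda\alpha\qquad(t\ge n_0).
\end{equation}

\medskip\noindent\textbf{Step 2. Permitted switches.}
The two \emph{camps} of a preference vector $y$ are the sets of agents who prefer $1$ and $-1$. Call $y$ \emph{settled} if each non-empty camp contains a cohesive set. Consensus is settled, because $V$ is cohesive.

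If $y$ is not settled, choose a smallest non-empty camp that contains no cohesive set, and let $\ell(y)$ be its size. This camp is not cohesive, so it has a member with $m\le0$. Fix one such member and call them the \emph{target} of $y$. A switch from $y$ is \emph{permitted} if it is made by the target or by an agent with $m<0$.

Let $\operatorname{cut}(y)$ be the number of edges between the camps, and put
\[
\Psi(y):=N\operatorname{cut}(y)+\ell(y).
\]
A permitted switch between unsettled vectors strictly decreases $\Psi$. Indeed, if $m<0$, the cut decreases by at least one, while $\ell$ increases by less than $N$. If the target switches, the cut does not increase. The target's former camp shrinks and still contains no cohesive set, so $\ell$ decreases. Hence any sequence of permitted switches reaches a settled vector after at most $F:=N(|E|+1)$ switches.

\medskip\noindent\textbf{Step 3. The steered law.}
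Put $L:=3/\kappa\ge12$. To \emph{protect} an agent with $m\ge0$ is to use
\[
m'=\min\{1,\ m+H^++2Ls\},\qquad s:=\frac\alpha{D+L\alpha}.
\]
A protected agent cannot switch. If $D\le L\alpha$, then $m'=1$ and so $Z=1$. If $D>L\alpha$, the gap cannot close in one round, since it changes by at most $2\alpha$.

Let $\nu$ be the first time $t\ge n_0$ at which $Y_t$ is settled. Define $\PP'$ as follows.
\begin{itemize}
\item For $t<n_0$, use $m'=m$.
\item For $n_0\le t<\nu$, the target has $m'=\min\{m,-2\sqrt{\Lambda\alpha}\}$. The other agents with $m<0$ have $m'=m$. All remaining agents are protected.
\item For $t\ge\nu$, use $m'=m$ if $Y_\nu$ is a consensus. Otherwise fix cohesive sets $S_1,S_{-1}$ in the two camps of $Y_\nu$, protect their members, and use $m'=m$ for everyone else.
\end{itemize}
In the last case the members of $S_1\cup S_{-1}$ never switch, so they always have $m\ge1/N=2\eta$. All switches in the rounds of $[n_0,\nu)$ are permitted, so there are at most $F$ of them. Finally, $m'=m$ whenever $|m|=1$. Hence $\PP'\ll\PP$ on every finite horizon.

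\medskip\noindent\textbf{Step 4. The steered process succeeds.}
Condition on the past at a time $t$ with $n_0\le t<\nu$. Until the next switch, the pair $(A,B)$ of the target follows \eqref{eq:AB} with a constant mean $m'\le-2\sqrt{\Lambda\alpha}$. Let $(A^*,B^*)$ agree with this pair until then, and afterwards continue the same recursion with fresh randomness, never exchanging coordinates.

Lemma~\ref{lem:relax} applies to $A^*-m'$ and to $-B^*-m'$. After $n_0$ rounds, each of the events $\{A^*\ge0\}$ and $\{B^*\le0\}$ therefore has probability at most $\Lambda\alpha/(m')^2\le\frac14$. So $A^*<B^*$ with probability at least $\frac12$, and this is impossible unless a switch has occurred.

Divide the rounds from $n_0$ onwards into blocks of length $n_0$. Each block that begins before $\nu$ contains, with conditional probability at least $\frac12$, one of the at most $F$ switches in $[n_0,\nu)$. The expected number of such blocks is thus at most $2F$. By Markov's inequality,
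\[
\PP'\bigl(\nu\le(4F+1)n_0\bigr)\ge\tfrac12 .
\]

Suppose that $Y_\nu$ is not a consensus. From time $\nu$ on, each member of $S_1\cup S_{-1}$ has $m'\ge2\eta$. So Lemma~\ref{lem:relax} applies to their quantities $2\eta-A$ and $2\eta+B$. At time $\nu+n_0$, all of these are at most $\eta$ with conditional probability at least $1-2N\Lambda\alpha/\eta^2\ge\frac12$. In that case the state is locked.

Let $t_1:=(4F+2)n_0$, and let $\mathcal S$ be the event that consensus or a locked state is visited by time $t_1$. We have shown that $\PP'(\mathcal S)\ge\frac14$.

\medskip\noindent\textbf{Step 5. The cost of steering.}
Let $K$ be the relative entropy of $\PP'$ with respect to $\PP$ over the first $t_1$ rounds. If $|m|<1$, then $1-m^2\ge1/N$. By \eqref{eq:chi},
\[
K\le N\,\EE'\sum_{t=n_0}^{t_1-1}(m'_t-m_t)^2,
\]
where the subscript $t$ now refers to the agent selected in round $t$. For the target, the summand is at most $4\Lambda\alpha$. For a protected agent, it is at most $2(H^+)^2+8L^2s^2$. For all others it is zero. The selected agent is uniform and independent of the past, so \eqref{eq:H} gives
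\begin{equation}\label{eq:K}
K\le6N\Lambda\alpha t_1+8NL^2\,\EE'\sum_{t\in\mathcal P}s_t^2 ,
\end{equation}
where $\mathcal P$ is the set of rounds before $t_1$ in which the selected agent is protected.

In such a round the agent does not switch. By \eqref{eq:AB} and \eqref{eq:identities}, their gap $D$ has conditional mean increment $\alpha\mu$, where
\[
\mu=(1-\epsilon)(m'-A)+\epsilon(m'+B)=m'-H-(1-2\kappa)D .
\]
If $m'<1$, the second expression gives $\mu\ge2Ls-D$. If $m'=1$, the first gives $\mu\ge\kappa(2-D)\ge2\kappa-D$. Since $s\le1/L=\kappa/3$, in both cases $\mu\ge5s-D$.

Let $\Phi:=\log(D+L\alpha)$. The relative change of $D+L\alpha$ has absolute value at most $2s\le\frac12$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. So the conditional mean increment of $\Phi$ is at least
\[
s\mu-4s^2\ge s^2-sD\ge s^2-\alpha .
\]
On the other hand, the rounds in which a given agent is protected form at most $F+1$ intervals. Over each interval, that agent's increments of $\Phi$ telescope to at most $\log(1+2/(L\alpha))\le\log(1/\alpha)$. Summing over the agents and taking expectations, we obtain
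\[
\EE'\sum_{t\in\mathcal P}s_t^2\le N(F+1)\log(1/\alpha)+\alpha t_1 .
\]
Since $\alpha t_1=O(\log(1/\alpha))$, inequality \eqref{eq:K} gives $K=O(\log(1/\alpha))$, uniformly in the initial state. By \eqref{eq:entropy},
\[
\PP(\mathcal S)\ge e^{-4(K+\log2)}\ge\alpha^{C_1}
\]
for a suitable $C_1$. Enlarging $C_1$ also ensures that $t_1\le C_1\alpha^{-1}\log(1/\alpha)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lone}}\label{app:lone}

\begin{proof}
Write $M=M(z)$ and $k=k(z)$. Constants $C$ depend only on $a$, $b$ and $\alpha$. We may assume that $k>r$, since otherwise $z$ is bounded below by such a constant.

Both $u$ and $v$ lie in $[0,1]$. A punishment multiplies the coordinate of the expressed opinion by $\rho$, and a reward makes it at least $\alpha$. Call a step a \emph{success} if the agent expresses $o$ and is rewarded. Let $\sigma$ be the last success among the steps $1,\dots,n$, with $\sigma=0$ if there is none. Then $u_\sigma\ge\alpha$.

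\medskip\noindent\textbf{Step 1. The last success is recent.}
Fix $1\le\ell\le n$ and an integer $j\ge0$. On the event $\{\sigma=n-\ell\}$, every expression of $o$ in the last $\ell$ steps is punished. The probability that these steps contain at least $j$ expressions of $o$, and that the first $j$ are punished, is at most $(b')^j$.

Suppose instead that $\sigma=n-\ell$ and that there are fewer than $j$ such expressions. Then $u\ge\alpha\rho^j$ throughout the last $\ell$ steps. Call a step \emph{favourable} if the agent exploits and meets $o$. The last $\ell$ steps cannot contain $j+r+1$ consecutive favourable steps. In such a run the agent would have to express $-o$ every time, since there is no success. But after $j+r$ of these punishments we have $v\le\rho^{j+r}<\alpha\rho^j\le u$, so the agent expresses $o$ next.

Each step is favourable with conditional probability at least $(1-e_*)(1-b')=\frac12$. Therefore
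\[
\PP(\sigma=n-\ell)\le(b')^j+\exp\Bigl(-2^{-(j+r+1)}\Bigl\lfloor\frac\ell{j+r+1}\Bigr\rfloor\Bigr).
\]
Since $b'<\frac12$, we can choose $\chi,\omega\in(0,1)$, depending only on $b'$, with $\chi\log_2(1/b')=1+\omega$. Take $j=\lceil\chi\log_2\ell\rceil$. The first term is at most $\ell^{-1-\omega}$, and the second decays faster than any power of $\ell$. Summing over $\ell$ gives
\begin{equation}\label{eq:recent}
\PP(n-\sigma>2^{k/2})\le C\,2^{-\omega k/2}.
\end{equation}

\medskip\noindent\textbf{Step 2. The smaller value is very small.}
Let $\mathcal E$ be the event that no step with index above $n-2M$ is an exploration, and that $\min(u_j,v_j)\le\rho^k$ for all $\max(n-M,0)\le j\le n$. By (ii), the first requirement fails with probability at most $2Mz\le4z^{1/2}$.

Without exploration, $\min(u,v)$ cannot increase. If $n<2M$, the second requirement thus follows from the first and from (iii). If $n\ge2M$, take $\lfloor M/(2k)\rfloor$ disjoint blocks of length $2k$ among the steps $n-2M+1,\dots,n-M$. Each step is a punishment with conditional probability at least $a'$. So each block consists entirely of punishments with conditional probability at least $(a')^{2k}\ge z^{1/3}$. After such a block $uv\le\rho^{2k}$, and hence $\min(u,v)\le\rho^k$. Since $M\ge z^{-1/2}$ and $k=O(\log(1/z))$, in both cases
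\begin{equation}\label{eq:small}
\PP(\mathcal E^c)\le4z^{1/2}+\exp\bigl(-z^{1/3}\lfloor M/(2k)\rfloor\bigr)\le Cz^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3. A switch needs a long run of punishments.}
Suppose that $\mathcal E$ holds and that $n-\sigma\le2^{k/2}$. Note that $2^{k/2}\le z^{-1/12}\le M$. Since $u_\sigma\ge\alpha>\rho^k$, it follows that $v_\sigma\le\rho^k$.

After step $\sigma$, as long as $u>v$, the agent expresses $o$ and is punished, while $v$ stays fixed. After at most $k-r$ such steps we still have $u\ge\alpha\rho^{k-r}>\rho^k\ge v$. So $u_n\le v_n$ requires that the agent meets $-o$ in each of the $k-r$ steps after $\sigma$. By a union bound over the possible values of $\sigma$,
\[
\PP\bigl(u_n\le v_n,\ \mathcal E,\ n-\sigma\le2^{k/2}\bigr)\le(2^{k/2}+1)(b')^{k-r}\le C\,2^{-k/2}.
\]
Together with \eqref{eq:recent} and \eqref{eq:small}, this proves the lemma with $\beta=\omega\log2/(12\log(1/a'))$.
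\end{proof}

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

\begin{proof}
The sequence of selected agents is independent of all other random choices, so we may treat it as fixed. For each agent $i$, define functions $f_i(s,\cdot)$ of that agent's two values, for $t_0\le s\le t$, by backward recursion.
\begin{itemize}
\item Let $f_i(t,\cdot)$ be the indicator of $\{u\le v\}$.
\item If $i$ is not selected in round $s$, let $f_i(s,\cdot)=f_i(s+1,\cdot)$.
\item If $i$ is selected in round $s$, let
\[
f_i(s,x)=\max_{q\in[a',b']}\EE_q\bigl[f_i(s+1,x')\bigr].
\]
Here $x'$ results from $x$ by one update with exploration rate $\epsilon_s$, in which the opinion opposite to the label is met with probability $q$.
\end{itemize}
The expectation is affine in $q$, so the maximum is attained at $a'$ or $b'$. Thus $f_i(t_0,Q^i(t_0))$ is the probability that a lone agent who always faces the maximising $q$ ends with $u\le v$. By Lemma~\ref{lem:lone}, it is at most $C_2z^\beta$.

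In the clamped process, at most one factor of $\prod_{i\in S}f_i(s,Q^i(s))$ changes in round $s$. The value of $q$ used in that round lies in $[a',b']$, so the conditional mean of this factor does not increase. The product is therefore a supermartingale. It starts at a value of at most $(C_2z^\beta)^{|S|}$, and it equals one at time $t$ if all agents of $S$ are wrong. This proves the lemma.
\end{proof}

\end{document}
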